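\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{As}[Thm]{Assumption}
\newtheorem{Prob}[Thm]{Problem}
\theoremstyle{remark}
\newtheorem{Rem}[Thm]{Remark}
\newtheorem{Ex}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ml}{\underline{M}}
\newcommand{\Mu}{\bar{M}}

\title[Event-triggered optimization by uncertain agents]{Event-Triggered Constrained Optimization by Uncertain Multi-Agent Systems: A Short Convergence Proof with Corrected Tuning Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Sarafraz and Tavazoei proposed an event-triggered controller that steers uncertain scalar nonlinear agents to the solution of an equality-constrained convex program. This paper gives a short, self-contained convergence proof for that controller. Their theorem, as printed, has one-agent counterexamples, and two tuning conditions must be corrected: the observer gains need the proper signs, and the triggering thresholds must be small relative to the inverse curvature of the costs. The corrected theorem covers globally Lipschitz agents and solvable programs with convex $C^2$ costs of bounded curvature. There is no Zeno behavior, and the states converge exactly to a minimizer for every sufficiently small observer parameter. The proof consists of one counting argument and two Lyapunov estimates.
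\end{abstract}

\maketitle

\section{Introduction}

In resource allocation and related network tasks, each agent must bring its own state to one coordinate of the solution of a shared optimization problem. The task is harder when the agents have uncertain dynamics and can exchange messages only at discrete times. Sarafraz and Tavazoei \cite{ST} address both difficulties with a two-layer controller. An event-triggered primal-dual system generates a reference, and each agent follows that reference by active disturbance rejection control. Their main result, \cite[Theorem 3.8]{ST}, asserts that the states approach the optimizer as an observer parameter $\varepsilon$ tends to zero.

The present paper rests on one observation: the two layers can be connected through the square integrability of the velocity of the reference. The first layer has this property by a one-line estimate, and the second layer needs nothing more.

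\subsection{Literature Review}

Primal-dual dynamics go back to \cite{AHU}, and relative triggering rules were studied in \cite{Tabuada}. Richert and Cort\'es \cite{RC} combined the two for linear programs, using virtual agents to hold the multipliers. The synchronizing rule used to exclude Zeno behavior is taken in \cite{ST} from Nowzari and Cort\'es \cite{NC}. The division into a reference generator and local trackers appears in \cite{TDH}. Event-triggered convergence without strong convexity is known for different, discrete-time algorithms \cite{HZMS,LSQW}.

The proof in \cite{ST} uses a four-part Lyapunov function that contains the squared norm of the vector field, as do those of \cite{RC,CMLC}. It passes from a centralized theorem to a decentralized one, excludes Zeno behavior through three claims, and imports a disturbance rejection theorem from \cite{GZ}. That theorem requires a disturbance with bounded derivative, whereas the disturbance to which it is applied contains the discontinuous velocity of the reference.

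Our Lyapunov function adds a squared distance to the augmented Lagrangian. Functions of this kind are familiar in neurodynamic optimization; see, e.g., \cite{Gao}. The step from a cluster point to a limit is Opial's argument \cite{Opial}. The tracking estimate uses the usual high-gain scaling \cite{GZ}. Its Hurwitz condition on the uncertain input gain is that of Chen, Huang and Zhao \cite{CHZ}, who also obtain exact steady-state tracking for smooth references. None of these results is used without proof.

\subsection{Statement of Contributions}

Theorem 3.8 of \cite{ST} cannot be proved verbatim. It prescribes the wrong sign for one observer gain and leaves the sign of the other unspecified. In addition, the threshold range that it inherits from \cite[Theorem 3.4]{ST} contains unstable choices. Our contributions are as follows.

\begin{itemize}
\item \textbf{A short proof of the corrected theorem.} We keep the controller of \cite{ST} and cover all its agent models with nonzero input gain and all its optimization problems. Under the tuning conditions \eqref{eq:threshold} and \eqref{eq:signs}, the states converge exactly for each small $\varepsilon$, rather than to within $O(\varepsilon)$ (Theorem~\ref{thm:main}). Neither strict convexity nor full rank of the constraints is needed.

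\item \textbf{Counterexamples that force the corrections.} The sign conditions cannot be relaxed (Example~\ref{ex:signs}). If $\Mu>1$ bounds the curvature of the costs, a common threshold above $2/\Mu$ can cause divergence (Example~\ref{ex:threshold}), while every threshold below $1/(\Mu+4)$ is admissible. We do not determine the exact stability boundary. After a rescaling of the cost that leaves the minimizer unchanged, our range contains the whole printed range (Remark~\ref{rem:range}).
\end{itemize}

\subsection{Notations and Definitions}

The symbol $\|\cdot\|$ denotes the Euclidean norm or the induced matrix norm, and inequalities between symmetric matrices are in the semidefinite order. An \emph{event time} is a time at which some agent broadcasts. \emph{Zeno behavior} means infinitely many broadcasts in a bounded interval. Time derivatives are understood almost everywhere. All statements about \cite{ST} refer to its arXiv text.

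\subsection{Organization}

Section~\ref{sec:problem} states the problem, and Section~\ref{sec:main} proves convergence. Section~\ref{sec:examples} contains the counterexamples, and Section~\ref{sec:conclusion} concludes. The counting argument is given in the Appendix.

\section{Problem Statement}\label{sec:problem}

There are $n$ agents on an undirected graph $\mathcal G$, with scalar dynamics
\begin{equation}\label{eq:plant}
\dot x_i=p_i(x_i)+\Delta p_i(x_i)+(b_i+\Delta b_i)u_i .
\end{equation}
The function $p_i$ and the constant $b_i$ are known, while $\Delta p_i$ and $\Delta b_i$ are not. Agent $i$ has a private cost $f_i$, and the common goal is to solve
\begin{equation}\label{eq:program}
\min_{x\in\R^n}\ f(x)=\sum_{i=1}^n f_i(x_i)\quad\text{subject to}\quad Cx=d,
\end{equation}
where $C=[c_{li}]\in\R^{m\times n}$ and $d\in\R^m$.

\begin{As}[Agents]\label{as:agents}
The functions $p_i$ and $\Delta p_i$ are globally Lipschitz, and $b_i\neq0$. We write $\beta_i=(b_i+\Delta b_i)/b_i$.
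\end{As}

\begin{As}[Optimization problem]\label{as:program}
Problem \eqref{eq:program} has a solution, and:
\begin{enumerate}
\item each $f_i$ is $C^2$, with $0\le\Ml\le f_i''\le\Mu$ for constants $\Ml$ and $\Mu$;
\item distinct agents that appear in a common constraint are neighbors in $\mathcal G$;
\item $\|C\|\le1$.
\end{enumerate}
\end{As}

The value $\Ml=0$ is allowed. These conditions follow from \cite[Assumptions 2.1 and 2.2]{ST}, apart from solvability and $b_i\ne0$, which are implicit there.

\begin{Prob}\label{prob}
Make $x(t)$ converge to a solution of \eqref{eq:program}, using local feedback and broadcasts between neighbors, without Zeno behavior.
\end{Prob}

\section{Main Results}\label{sec:main}

We first show that the reference converges and has square-integrable velocity. We then show that an agent can track any reference with such a velocity.

\subsection{The reference under event-triggered communications}

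For $z=(y,\mu)\in\R^n\times\R^m$, define
\[
L(z)=f(y)+\tfrac12\|Cy-d\|^2+\mu^\top(Cy-d),\qquad
G=(G_y,G_\mu)=(-\nabla_yL,\ \nabla_\mu L).
\]
The equation $G(z)=0$ says that $Cy=d$ and $\nabla f(y)+C^\top\mu=0$. It has a solution, because at a minimizer $\nabla f$ is orthogonal to $\ker C$. Conversely, by convexity, the $y$-part of every zero of $G$ solves \eqref{eq:program}.

Agent $i\le n$ holds $z_i=y_i$. A virtual agent $n+l$ holds $z_{n+l}=\mu_l$ and is a neighbor of those $i$ with $c_{li}\neq0$. Thus each component $G_i$ depends only on the variables of agent $i$ and its neighbors. With $\tilde z_i$ denoting the last broadcast value of $z_i$, the reference evolves by
\begin{equation}\label{eq:generator}
\dot z=G(\tilde z).
\end{equation}
Fix constants $r_i,\sigma_i>0$ for $1\le i\le n+m$. All agents broadcast at time $0$. Afterwards agent $i$, whose latest broadcast time is $\tau_i$, broadcasts at time $t$ if
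\begin{equation}\label{eq:trigger}
\begin{aligned}
&\text{(i)}&&\text{a neighbor broadcasts at time $t$, and } 0<t-\tau_i\le r_i,\quad\text{or}\\
&\text{(ii)}&&z_i\neq\tilde z_i\ \text{ and }\ |z_i-\tilde z_i|\ge\sigma_i|G_i(\tilde z)|.
\end{aligned}
\end{equation}
Messages are instantaneous. All agents that satisfy \eqref{eq:trigger} broadcast together, and the test is repeated at the same $t$ with the updated values until no agent satisfies it. This is the scheme \cite[(11)--(14)]{ST}, with $r_i=r_{\min_i}$. Remark~\ref{rem:range} relates $\sigma_i$ to the parameter $\gamma_i$ used there.

\begin{Lem}[No Zeno behavior]\label{lem:zeno}
Under Assumption~\ref{as:program}, the rules \eqref{eq:generator}--\eqref{eq:trigger} define a continuous, piecewise linear trajectory on $[0,\infty)$. Each agent broadcasts at most once per event time, and $(0,T]$ contains at most $\sum_i T/\min\{r_i,\sigma_i\}$ event times. Between event times, $|z_i-\tilde z_i|\le\sigma_i|\dot z_i|$ for all $i$.
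\end{Lem}

The proof is in the Appendix. Now put
\[
a=\frac1{1+\Ml},\qquad \ell=\Mu+1+3a\le\Mu+4,
\]
and, for any zero $z^\star=(y^\star,\mu^\star)$ of $G$, let
\[
W(z)=L(z)-L(z^\star)+a\|z-z^\star\|^2 .
\]

\begin{Lem}[The Lyapunov function]\label{lem:W}
Under Assumption~\ref{as:program}, for all $z$,
\[
aI\le\nabla^2W(z)\le\ell I\qquad\text{and}\qquad\langle\nabla W(z),G(z)\rangle\le-\|G(z)\|^2 .
\]
\end{Lem}

\begin{proof}
For $v=(v_1,v_2)\in\R^n\times\R^m$,
\[
v^\top\nabla^2L\,v=v_1^\top\nabla^2f\,v_1+\|Cv_1\|^2+2v_2^\top Cv_1 .
\]
Since $\|C\|\le1$, the sum of the first two terms lies between $\|Cv_1\|^2/a$ and $(\Mu+1)\|v_1\|^2$. Young's inequality for the last term therefore gives
\[
-a\|v_2\|^2\le v^\top\nabla^2L\,v\le(\Mu+1+a)\|v_1\|^2+\|v_2\|^2/a .
\]
The first claim follows from $1/a\le\Mu+1$ and $\nabla^2W=\nabla^2L+2aI$.

For the second claim, $G(z^\star)=0$ gives
\[
G_\mu=C(y-y^\star),\qquad G_y=-\big(\nabla f(y)-\nabla f(y^\star)\big)-C^\top G_\mu-C^\top(\mu-\mu^\star).
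\]
Hence
\[
\langle z-z^\star,G\rangle=-\langle y-y^\star,\nabla f(y)-\nabla f(y^\star)\rangle-\|G_\mu\|^2\le-\|G_\mu\|^2/a .
\]
Multiply this by $2a$ and add $\langle\nabla L,G\rangle=-\|G_y\|^2+\|G_\mu\|^2$.
\end{proof}

\begin{Thm}[Convergence of the reference]\label{thm:reference}
Suppose that Assumption~\ref{as:program} holds and that
\begin{equation}\label{eq:threshold}
\sigma:=\max_i\sigma_i<1/\ell .
\end{equation}
Then every trajectory of \eqref{eq:generator}--\eqref{eq:trigger} converges to a zero of $G$, and $\int_0^\infty\|\dot z\|^2dt<\infty$.
\end{Thm}

\begin{proof}
By Lemma~\ref{lem:zeno}, $\|z-\tilde z\|\le\sigma\|\dot z\|$. By Lemma~\ref{lem:W}, $\nabla W$ is $\ell$-Lipschitz, and so
\begin{equation}\label{eq:descent}
\frac{d}{dt}W(z)=\langle\nabla W(\tilde z),G(\tilde z)\rangle+\langle\nabla W(z)-\nabla W(\tilde z),\dot z\rangle\le-(1-\ell\sigma)\|\dot z\|^2 .
\end{equation}
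Both $W$ and $\nabla W$ vanish at $z^\star$, so $W(z)\ge\frac a2\|z-z^\star\|^2$. Thus $z$ is bounded and $\|\dot z\|^2$ is integrable.

Choose non-event times $s_k\to\infty$ such that $\dot z(s_k)\to0$ and $z(s_k)$ has a limit $z^\infty$. Then $\tilde z(s_k)\to z^\infty$ as well, and \eqref{eq:generator} gives $G(z^\infty)=0$. We may therefore take $z^\star=z^\infty$ in the definition of $W$. With this choice $W(z(t))$ is nonincreasing and tends to zero along $s_k$. Hence $z(t)\to z^\infty$.
\end{proof}

\begin{Rem}[Comparison with the printed range]\label{rem:range}
Condition (15) of \cite{ST} assumes $\Ml>0$ and requires
\begin{equation}\label{eq:printed}
r_i^2<\gamma_i^2<\min\left\{\frac1{12},\ \frac{\Ml^2}{2(5+3\Mu)(\Mu+2)}\right\}.
\end{equation}
The proof in \cite{ST} uses $\sigma_i=\gamma_i$, although the displayed trigger has $\sigma_i=\sqrt{\gamma_i}$. Under the first reading, \eqref{eq:printed} implies \eqref{eq:threshold} whenever $\Ml\le2$, because then
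\[
\Ml\,\ell\le2(\Mu+2)\le\sqrt{2(5+3\Mu)(\Mu+2)} .
\]
Since $\Ml$ is only a lower bound, replacing it by $\min\{\Ml,2\}$ in \eqref{eq:printed} repairs the range for every problem.

Under the second reading, \eqref{eq:printed} implies \eqref{eq:threshold} whenever $\Mu\le1/5$, because then $\sigma_i^4<1/500<\ell^{-4}$. Dividing $f$ by a constant achieves $\Mu\le1/5$ without changing the minimizer. For costs normalized in this way, the entire printed range is covered under both readings. Without any restriction, it fails under both (Example~\ref{ex:threshold}).
\end{Rem}

\subsection{Optimization by the uncertain nonlinear agents}

Each real agent runs the observer and feedback of \cite[Theorem 3.8]{ST}, in which we write $w_i$ for $\hat{\bar e}_i$:
\begin{equation}\label{eq:controller}
\begin{aligned}
\dot{\hat e}_i&=w_i+p_i(\hat e_i+y_i)-p_i(y_i)+\frac{k_{1i}}{\varepsilon_i}(x_i-y_i-\hat e_i)+b_iu_i,\\
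\dot w_i&=\frac{k_{2i}}{\varepsilon_i^2}(x_i-y_i-\hat e_i),\\
u_i&=\frac1{b_i}\big(\alpha\hat e_i-w_i-p_i(\hat e_i+y_i)+p_i(y_i)\big).
\end{aligned}
\end{equation}
The gains are required to satisfy
\begin{equation}\label{eq:signs}
\alpha<0,\qquad k_{1i}>0,\qquad \beta_ik_{2i}>0 .
\end{equation}
The last condition asks only that the sign of the true input gain be known.

\begin{Lem}[Tracking]\label{lem:tracking}
Under Assumption~\ref{as:agents} and \eqref{eq:signs}, there is $\varepsilon_i^\star>0$ with the following property. Let $0<\varepsilon_i<\varepsilon_i^\star$, and let $y_i$ be any locally Lipschitz signal with $\int_0^\infty\dot y_i^2dt<\infty$. Then every solution of \eqref{eq:plant} and \eqref{eq:controller} exists for all $t\ge0$ and satisfies $x_i(t)-y_i(t)\to0$.
\end{Lem}

\begin{proof}
Drop the index $i$. The closed loop is globally Lipschitz in $(x,\hat e,w)$ and continuous in $t$, so solutions are global. Put
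\[
\xi_1=\frac{x-y-\hat e}{\varepsilon},\qquad \xi_2=\dot x-\alpha\hat e .
\]
Substituting $u$ into \eqref{eq:plant} gives $\xi_2=\Phi-\beta w$, where
\[
\Phi=p(x)+\Delta p(x)+(\beta-1)\alpha\hat e-\beta\big(p(\hat e+y)-p(y)\big).
\]
Note that $\xi_2$ does not contain $\dot y$, so it is locally Lipschitz in $t$. Differentiation yields
\[
\dot{\hat e}=\alpha\hat e+k_1\xi_1,\qquad
\varepsilon\dot\xi=A\xi+\begin{bmatrix}-\dot y\\ \varepsilon\dot\Phi\end{bmatrix},\qquad
A=\begin{bmatrix}-k_1&1\\-\beta k_2&0\end{bmatrix}.
\]
The function $\Phi$ is globally Lipschitz in $(x,y,\hat e)$, and $\dot x$ and $\dot{\hat e}$ are linear in $(\hat e,\xi)$. Hence
\[
|\dot\Phi|\le c_0\big(|\hat e|+\|\xi\|+|\dot y|\big),
\]
with $c_0$ independent of $\varepsilon$ and of the signal $y$.

The characteristic polynomial of $A$ is $s^2+k_1s+\beta k_2$, so $A$ is Hurwitz by \eqref{eq:signs}. Take $P>0$ with $A^\top P+PA=-I$, and set
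\[
U=\hat e^2+\xi^\top P\xi,\qquad c=1+k_1+(1+c_0)\|P\| .
\]
For $\varepsilon\le1$, using Young's inequality in the second line,
\begin{align*}
\dot U&\le-2|\alpha|\hat e^2-\frac{\|\xi\|^2}{\varepsilon}+2c\|\xi\|\Big(|\hat e|+\|\xi\|+\frac{|\dot y|}{\varepsilon}\Big)\\
&\le-|\alpha|\hat e^2-\Big(\frac1{2\varepsilon}-2c-\frac{c^2}{|\alpha|}\Big)\|\xi\|^2+\frac{2c^2}{\varepsilon}\dot y^2 .
\end{align*}
Let $\varepsilon^\star=(4c+2c^2/|\alpha|)^{-1}<1$. For $\varepsilon<\varepsilon^\star$ there is then $\kappa>0$ with $\dot U\le-\kappa U+2c^2\dot y^2/\varepsilon$. Consequently,
\[
U(t)\le e^{-\kappa t}U(0)+\frac{2c^2}{\varepsilon}\int_0^te^{-\kappa(t-s)}\dot y(s)^2\,ds\longrightarrow0
\]
by dominated convergence. Thus $x-y=\hat e+\varepsilon\xi_1\to0$.
\end{proof}

The corrected form of \cite[Theorem 3.8]{ST} now follows, and it solves Problem~\ref{prob}.

\begin{Thm}[Optimization by uncertain agents with event-triggered communications]\label{thm:main}
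Suppose that Assumptions~\ref{as:agents} and~\ref{as:program} hold. Apply the controller \eqref{eq:generator}, \eqref{eq:trigger}, \eqref{eq:controller} to the agents \eqref{eq:plant}, with any $r_i>0$, thresholds satisfying \eqref{eq:threshold}, and gains satisfying \eqref{eq:signs}. Then there are constants $\varepsilon_i^\star>0$ such that, for all $\varepsilon_i\in(0,\varepsilon_i^\star)$ and all initial states, the closed loop has no Zeno behavior and $x(t)$ converges to a solution of \eqref{eq:program}.
\end{Thm}

\begin{proof}
The reference does not depend on $x$. By Lemma~\ref{lem:zeno} and Theorem~\ref{thm:reference}, it has no Zeno behavior, $y(t)$ converges to a solution of \eqref{eq:program}, and each $\dot y_i$ is square integrable. Lemma~\ref{lem:tracking} gives $x(t)-y(t)\to0$.
\end{proof}

For strictly convex costs the limit is the unique minimizer $x^\star$. In particular, the conclusion of \cite{ST}, which is an asymptotic error $\limsup_{t\to\infty}|x_i(t)-x_i^\star|=O(\varepsilon_i)$, holds with error zero.

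\begin{Rem}[Tuning from known bounds]
Suppose that $|\Delta b_i|\le\rho_b<|b_i|$ and $k_{2i}>0$. Then $\beta_i$ lies in a compact subset of $(0,\infty)$, on which $c_0$ and $\|P\|$ can be bounded uniformly. A single $\varepsilon_i^\star$ therefore serves all such $\Delta b_i$ and all $\Delta p_i$ with a given Lipschitz bound.
\end{Rem}

\section{Examples on the Necessity of the Corrections}\label{sec:examples}

Both examples have $n=m=1$, $C=b=1$, $\Delta p=0$ and $\alpha<0$, and satisfy Assumptions 2.1 and 2.2 of \cite{ST}. They use the initialization of \cite[Algorithm 1]{ST}, with
\[
x(0)=y(0)=1,\qquad \mu(0)=\hat e(0)=w(0)=0 .
\]
Write $h_1=k_1/\varepsilon$ and $h_2=k_2/\varepsilon^2$. Recall that the Laplace transform of a bounded signal has no pole with positive real part. If the signal tends to zero, the transform has no pole at the origin either.

\subsection{Case I: observer gains}

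Theorem 3.8 of \cite{ST} prescribes $k_1\le0$ and places no condition on $k_2$.

\begin{Ex}\label{ex:signs}
Let $f(y)=\frac12(y-1)^2$, $d=1$ and $p(x)=x$. The reference stays at the minimizer, $y\equiv1$. With $e=x-1$, the closed loop is
\[
\dot e=1+e+\beta\big((\alpha-1)\hat e-w\big),\qquad
\dot{\hat e}=\alpha\hat e+h_1(e-\hat e),\qquad \dot w=h_2(e-\hat e).
\]
The transform of $e$ is $(s-\alpha+h_1)/D(s)$, where
\[
D(s)=s(s-1)(s-\alpha+h_1)+\beta(1-\alpha)h_1s+\beta h_2(s-\alpha).
\]

First let $k_1\le0$ and $\beta=1$. Then $D(s)=(s-\alpha)\big(s^2+(h_1-1)s+h_2\big)$. The roots of the quadratic sum to $1-h_1\ge1$, so one of them has positive real part. The numerator can cancel it only if $(\alpha-1)(\alpha-h_1)+h_2=0$, which holds for at most two values of $\varepsilon$. Hence $x$ is unbounded for all small $\varepsilon>0$, whatever the value of $k_2$.

Next let $k_1>0$ and $\beta k_2\le0$. Then $D(0)=|\alpha|\beta h_2\le0$, so $D$ has a root in $[0,\infty)$, while the zero of the numerator is negative. Hence $x(t)\not\to1$ for every $\varepsilon>0$, and $x$ is unbounded if $\beta k_2<0$.
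\end{Ex}

\subsection{Case II: triggering thresholds}

Correcting the signs alone does not rescue the printed statement.

\begin{Ex}\label{ex:threshold}
Let $f(y)=\frac12My^2$ with $M>1$, and let $d=0$, $p=0$, $\beta=1$ and $k_1,k_2>0$. Give the real agent and the virtual agent the same threshold $\sigma>2/M$. Here
\[
G(z)=-Qz,\qquad Q=\begin{bmatrix}M+1&1\\-1&0\end{bmatrix}.
\]
Suppose that $\tilde z=z$ at some time. Then the next event occurs exactly $\sigma$ later, when every agent with nonzero velocity broadcasts and $\tilde z=z$ is restored. Thus $z(k\sigma)=(I-\sigma Q)^kz(0)$.

The eigenvalues of $Q$ are $\lambda$ and $1/\lambda$, where $\lambda+1/\lambda=M+1$ and $\lambda>M$. It follows that
\[
y(k\sigma)=\frac{\lambda^2(1-\sigma\lambda)^k-(1-\sigma/\lambda)^k}{\lambda^2-1},
\]
which is unbounded because $1-\sigma\lambda<-1$.

The state $x$ is unbounded too. Since $y$ interpolates these values linearly, its transform has poles where $e^{s\sigma}=1-\sigma\lambda$. These poles are nonreal and have positive real part. The transfer function from $y-1$ to $x-1$ is
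\[
\frac{(h_2-\alpha h_1)s-\alpha h_2}{(s-\alpha)(s^2+h_1s+h_2)} .
\]
Its only zero is real, so the poles survive in the transform of $x$ for every $\varepsilon>0$.

Finally, take $\Ml=\Mu=M=10$. The minimum in \eqref{eq:printed} equals $1/12$, so $\gamma_1=\gamma_2=1/4$ is allowed. This gives $\sigma=1/4$ or $\sigma=1/2$, according to the reading, and both values exceed $2/M$.
\end{Ex}

\section{Conclusion}\label{sec:conclusion}

Under Assumptions~\ref{as:agents} and~\ref{as:program} and the tuning conditions \eqref{eq:threshold} and \eqref{eq:signs}, the controller of \cite{ST} drives the agents exactly to a minimizer for all small observer parameters. Inequality \eqref{eq:descent} supplies both the convergence of the reference and the integrability that the trackers need.

One quantitative question is left open. For $\Mu>1$, the supremum of the threshold bounds that guarantee convergence for all admissible problems lies between $1/\ell$ and $2/\Mu$. The ratio of these values tends to two as $\Mu$ grows, and the exact value is not determined here.

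\appendix
\section{Proof of Lemma~\ref{lem:zeno}}

An agent that has just broadcast satisfies neither part of \eqref{eq:trigger}, so it broadcasts at most once per event time. When the broadcasts at an event time are finished, every agent has either $z_i=\tilde z_i$ or $|z_i-\tilde z_i|<\sigma_i|G_i(\tilde z)|$. The state then moves along a line until (ii) first holds for some agent. This takes a positive, possibly infinite, time, during which $|z_i-\tilde z_i|\le\sigma_i|\dot z_i|$. It remains to count the event times.

At an event time $t>0$, some agent $i$ broadcasts first. It does so because of (ii), evaluated with the values $\tilde z(t^-)$. Charge $t$ to this agent, and let $\tau<t$ be its previous broadcast time. We claim that
\[
t-\tau\ge\min\{r_i,\sigma_i\}.
\]
Suppose that $t-\tau<r_i$. No neighbor of $i$ broadcasts in $(\tau,t)$, since (i) would then force $i$ to broadcast in that interval. Hence $G_i(\tilde z)$ has a constant value $v$ on $(\tau,t)$, and $z_i(t)-\tilde z_i(t^-)=(t-\tau)v$. Condition (ii) now gives $v\ne0$ and $t-\tau\ge\sigma_i$, which proves the claim.

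Agent $i$ is therefore charged at most $T/\min\{r_i,\sigma_i\}$ times in $(0,T]$. Summing over $i$ gives the stated bound. In particular, the event times do not accumulate, and the trajectory is defined on $[0,\infty)$. \qed

\end{document}
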